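\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tz}{\widetilde{z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\begin{document}

\title[Trajectories of perturbed generalized equations]{A short proof of the
existence of continuous solution trajectories of perturbed generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider generalized equations that describe electronic circuits driven by a
time-varying source. Mehrabinezhad, Pini and Uderzo proved that a continuous
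solution trajectory along which strong metric regularity holds persists under
small continuous perturbations of the input signal. We give a short proof of
this theorem, and of the uniform strong metric regularity on which it rests,
directly from the definitions. A single increasing sequence of open sets
provides all the uniform constants, and a single Lipschitz estimate provides the
continuity of the perturbed trajectory.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the \emph{parametric generalized equation}
\begin{equation}\label{GE}
0\in f(z)-p(t)+F(z),\qquad t\in[0,1],
\end{equation}
whose data are a function $f:\R^n\to\R^n$, a set-valued map
$F:\R^n\rightrightarrows\R^n$ and an input signal $p:[0,1]\to\R^n$. The study of
such inclusions through strong regularity goes back to Robinson \cite{Rob} (see
\cite{DR} for a systematic account). In electronics they model circuits
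containing components with a set-valued characteristic, such as diodes (see, for
instance, \cite{ACM,Thesis}).

Mehrabinezhad, Pini and Uderzo \cite{MPU}\footnote{Statements of \cite{MPU} are
numbered as in arXiv:1801.03116.} considered a continuous solution trajectory of
\eqref{GE} at each point of which strong metric regularity holds. They obtained
their main result in two stages.

\begin{enumerate}
\item[1.] \textbf{Uniformity.} The regularity constants can be chosen
independently of $t$ \cite[Theorem 4.8]{MPU}. The proof excludes
multi-valuedness, emptiness and failure of the Lipschitz estimate by three
arguments by contradiction. A more direct covering proof, in the line of
\cite{DKRV} and \cite[Theorem 6G.1]{DR}, is given for Lipschitz signals and
trajectories in \cite[Theorem 4.2.12]{Thesis}. Cibulka, Preininger and Roubal
\cite[Section 2]{CPR} proved uniformity on compact sets for much more general
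equations in Banach spaces; see also \cite{CDKV} for differential generalized
equations and \cite{Rou} for subregularity. The covering method first transfers
regularity to nearby parameters with smaller radii, in general through a
perturbation theorem. It then extracts a finite subcover and reduces the radii
again to common values.

\item[2.] \textbf{Perturbation.} Every continuous signal close to $p$ admits a
continuous trajectory close to the given one, with a linear estimate
\cite[Theorem 4.11]{MPU} (see also \cite[Theorem 4.2.15]{Thesis}). Two proofs
are given, and both reduce the radii once more. The first obtains continuity by
comparison with auxiliary solutions. The second builds local pieces and checks
that they agree on overlaps.
\end{enumerate}

Our aim is to simplify both stages. For the first, we use sets of instants that
are open by their very definition, so that no transfer of regularity is needed.
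For the second, we observe that the perturbed solution at one instant lies in
the regularity neighborhoods of all nearby instants, which gives continuity at
once. Neither proof uses a lemma or a result from the literature, apart from the
compactness of $[0,1]$. The idea of using an open cover belongs to the works
cited above. The translation identity \eqref{shift}, the role of the relation
$\kappa b\le a$ and the pointwise formula for the perturbed trajectory come from
\cite{MPU}.

Section \ref{prelim} contains the definitions, and Section \ref{model} sets up
the problem. In Section \ref{main} we prove uniformity (Subsection \ref{sub-unif})
and the perturbation theorem (Subsection \ref{sub-pert}), and we test the
constants on a simple circuit.

\section{Preliminaries}\label{prelim}

We write $\B_r(x)$ for the closed Euclidean ball with center $x$ and radius $r$,
$A^c$ for the complement of $A\subset\R^n$, and $d(x,A)$ for the distance from
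$x$ to $A$, with $d(x,\emptyset)=+\infty$. The inverse of
$H:\R^n\rightrightarrows\R^n$ is given by $H^{-1}(q)=\{x\mid q\in H(x)\}$.

Given sets $U,V\subset\R^n$, we call a function $s:V\to U$ a \emph{localization}
of $H^{-1}$ if
\[
H^{-1}(q)\cap U=\{s(q)\}\qquad\text{for all } q\in V.
\]
The sets $U$ and $V$ are part of the data. The map $H$ is \emph{strongly
metrically regular} at $\bar x$ for $\bar q\in H(\bar x)$ if $H^{-1}$ has a
Lipschitz continuous localization $s:V\to U$ in which $U$ is a neighborhood of
$\bar x$ and $V$ is a neighborhood of $\bar q$.

\section{Modelling}\label{model}

In a circuit, the sources are represented by $p$ and the remaining components by
the map $\Phi:=f+F$, which does not depend on time. A \emph{solution trajectory}
for the input $p$ is a function $z:[0,1]\to\R^n$ that solves \eqref{GE} at every
instant, that is,
\[
z(t)\in\Phi^{-1}(p(t))\qquad\text{for all } t\in[0,1].
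\]
The hypotheses of \cite{MPU} concern the auxiliary maps
$G_t(v):=f(v)-p(t)+F(v)$. Since
\begin{equation}\label{shift}
G_t^{-1}(y)=\Phi^{-1}(p(t)+y),
\end{equation}
$G_t$ is strongly metrically regular at $z(t)$ for $0$ exactly when $\Phi$ is so
at $z(t)$ for $p(t)$.

We say that $a,b,\kappa>0$ are \emph{uniform constants} along $z(\cdot)$ if, for
every $t\in[0,1]$, the map $y\mapsto G_t^{-1}(y)\cap\B_a(z(t))$ is single-valued
and $\kappa$-Lipschitz on $\B_b(0)$. By \eqref{shift}, this means that for every
$t$ the map $\Phi^{-1}$ has a $\kappa$-Lipschitz localization
\begin{equation}\label{st}
s_t:\B_b(p(t))\longrightarrow\B_a(z(t)).
\end{equation}

\section{Time-varying case}\label{main}

\subsection{Uniform Strong Metric Regularity}\label{sub-unif}

We begin with \cite[Theorem 4.8]{MPU}. One integer will control all three
constants.

\begin{thm}[\textbf{Existence of Uniform Constants}]\label{unif}
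Suppose that
\begin{enumerate}
\item[(i)] the input $p(\cdot)$ is continuous;
\item[(ii)] $z(\cdot)$ is a continuous solution trajectory for $p$;
\item[(iii)] for each $t\in[0,1]$, the map $G_t$ is strongly metrically regular
at $z(t)$ for $0$.
\end{enumerate}
Then there are uniform constants $a,b,\kappa$ along $z(\cdot)$, with
$\kappa b=a$.
\end{thm}

\begin{proof}
For $k=1,2,\dots$, let $T_k$ be the set of those $t\in[0,1]$ for which
$\Phi^{-1}$ has a $k$-Lipschitz localization $s:V\to U$ with
\begin{equation}\label{margin}
d(z(t),U^c)>1/k,\qquad d(p(t),V^c)>1/k .
\end{equation}
These sets increase with $k$, and they cover $[0,1]$ by (iii). They are open in
$[0,1]$, because by (i) and (ii) the inequalities \eqref{margin} persist near
$t$ with the same $U$ and $V$. By compactness, $T_k=[0,1]$ for some $k$. Put
\[
\kappa=k,\qquad a=1/k,\qquad b=1/k^2 .
\]
Given $t$, take $s:V\to U$ as above. Then $\B_a(z(t))\subset U$,
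$\B_b(p(t))\subset V$ and $s(p(t))=z(t)$. For $q\in\B_b(p(t))$ we get
$\norm{s(q)-z(t)}\le\kappa b=a$, so that
\[
s(q)\in\Phi^{-1}(q)\cap\B_a(z(t))\subset\Phi^{-1}(q)\cap U=\{s(q)\}.
\]
Thus $s$ restricts to the required localization \eqref{st}.
\end{proof}

\subsection{Perturbations of the Input Signal}\label{sub-pert}

We now replace $p$ by a nearby signal $\tp$. The last assertion of the next
theorem is \cite[Theorem 4.11]{MPU}; see Remark \ref{rems}(a) for the choice of
constants.

\begin{thm}[\textbf{Continuous Trajectory for a Perturbed Input}]\label{pert}
Under the assumptions of Theorem \ref{unif}, let $a,b,\kappa$ be any uniform
constants along $z(\cdot)$, and let $0<\epsilon\le\min\{b,a/\kappa\}$. If
$\tp:[0,1]\to\R^n$ is continuous and $\norm{\tp(t)-p(t)}<\epsilon$ for all $t$,
then there is a continuous solution trajectory $\tz(\cdot)$ for $\tp$ such that
\begin{equation}\label{est}
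\norm{\tz(t)-z(t)}\le\kappa\norm{\tp(t)-p(t)}<\kappa\epsilon
\qquad\text{for all } t\in[0,1].
\end{equation}
In particular, if $\kappa b\le 4a$, as is the case for the constants of Theorem
\ref{unif}, then every positive $\epsilon<b/4$ is allowed and
$\norm{\tz(t)-z(t)}<4a\epsilon/b$ for all $t$.
\end{thm}

\begin{proof}
With $s_t$ as in \eqref{st}, put $\tz(t):=s_t(\tp(t))\in\Phi^{-1}(\tp(t))$. This
is a solution trajectory for $\tp$, and \eqref{est} holds because
$z(t)=s_t(p(t))$.

Fix $t$. The inequalities
\[
\norm{\tz(t)-z(\tau)}<a,\qquad \norm{\tp(t)-p(\tau)}<b
\]
hold for $\tau=t$. Since $z$ and $p$ are continuous, they hold for all $\tau$
near $t$. For such $\tau$ we have
$\tz(t)\in\Phi^{-1}(\tp(t))\cap\B_a(z(\tau))=\{s_\tau(\tp(t))\}$, and therefore
\begin{equation}\label{modulus}
\norm{\tz(\tau)-\tz(t)}=\norm{s_\tau(\tp(\tau))-s_\tau(\tp(t))}
\le\kappa\norm{\tp(\tau)-\tp(t)}.
\end{equation}
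Hence $\tz$ is continuous at $t$.

Finally, $\kappa b\le4a$ gives $b/4\le\min\{b,a/\kappa\}$ and
$\kappa\epsilon\le4a\epsilon/b$.
\end{proof}

\begin{rem}\label{rems}
\textbf{(a)} The statement of \cite[Theorem 4.11]{MPU} displays no relation
among $a$, $b$ and $\kappa$, but both proofs given there work with
$\kappa b\le a$. The first needs this to apply \cite[Lemma 4.7]{MPU}, and the
second starts by decreasing $b$. For such constants, Theorem \ref{pert} allows
$\epsilon\le b$ instead of $\epsilon<b/4$, and gives the bound $a\epsilon/b$
instead of $4a\epsilon/b$.

For constants with $\kappa b>4a$ the bound $4a\epsilon/b$ is false in general,
by Example \ref{circuit} below. Continuity and \eqref{est} nevertheless hold for
all uniform constants and all $\epsilon\le b$ if, as in \cite{MPU}, $f$ is
continuous and $F$ has closed graph. Indeed, the first paragraph of the proof is
unchanged, and $\tz$ is continuous because its graph is the compact set
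\[
\{(t,x)\in[0,1]\times\R^n \mid \norm{x-z(t)}\le a,\ \tp(t)-f(x)\in F(x)\}.
\]

\textbf{(b)} The first proof in \cite{MPU} places the moving point $\tz(\tau)$
in the fixed ball $\B_a(z(t))$. This takes halved radii and auxiliary solutions,
because $\tz$ is not yet known to be continuous. We have placed the fixed point
$\tz(t)$ in the moving ball $\B_a(z(\tau))$, and for this the continuity of $z$
is enough.

\textbf{(c)} If $\tp$ in Theorem \ref{pert} is $L$-Lipschitz, then $\tz$ is
$\kappa L$-Lipschitz. To see this, let $t_0<t_1$. By continuity there is a
largest $t\in[t_0,t_1]$ with $\norm{\tz(t)-\tz(t_0)}\le\kappa L(t-t_0)$, and
\eqref{modulus} excludes $t<t_1$. This recovers \cite[Remark 4.12(b)]{MPU} and,
for $\tp=p$, \cite[Corollary 4.6]{MPU}.

\textbf{(d)} The proofs of Theorems \ref{unif} and \ref{pert} use neither
smoothness of $f$, nor closedness of the graph of $F$, nor finite dimension.
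They apply unchanged to a set-valued map $\Phi$ between normed spaces, with any
compact topological space in place of $[0,1]$.
\end{rem}

\begin{eg}\label{circuit}
Let $a,b,\kappa>0$ be arbitrary. Connect a voltage source in series with a
resistor $R=1/\kappa$ and an ideal limiter that confines the current to
$[-a,a]$. Kirchhoff's laws give \eqref{GE} with $f(z)=z/\kappa$ and
\[
F(z)=\begin{cases}
(-\infty,0] & z=-a,\\
\{0\} & |z|<a,\\
[0,+\infty) & z=a,\\
\emptyset & |z|>a.
\end{cases}
\]
For every $q\in\R$, the only element of $\Phi^{-1}(q)$ is the point of $[-a,a]$
nearest to $\kappa q$. Hence $a,b,\kappa$ are uniform constants along the
trajectory $z\equiv0$ for the input $p\equiv0$.

Let $\epsilon=a/\kappa$ and consider a DC offset $\tp\equiv c\in(0,\epsilon)$.
Its only trajectory is $\tz\equiv\kappa c$, so the factor $\kappa$ in
\eqref{est} cannot be lowered. If $\kappa b>4a$, then $\epsilon<b/4$, while
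$\kappa c>4a\epsilon/b$ for $c$ close to $\epsilon$. Thus Theorem \ref{pert}
gives the estimate of \cite{MPU} for every triple of constants for which that
estimate is valid in general.
\end{eg}

\end{document}
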